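# Statistical and computational limits to the use of variance structure in high-dimensional generalized linear models

Claude

*Autonomous unpublished manuscript*

Penalized empirical likelihood for generalized linear models has been developed under the condition $p^2/n\to0$. It uses the variance function both to estimate the dispersion and to add constraints on the coefficients. We study how far any method can take these two tasks. Suppose that $n$ responses and $N\ge n$ covariate vectors are observed, where $p$, $n/p$ and $N$ grow polynomially in $n$. For the identity link, sub-Gaussian covariates of unknown law and a least favorable known variance function of smoothness $s\in[1,2]$, the minimax rate for the dispersion is
$$n^{-1/2}+(\sqrt p/n)^{s/2}+(p/n)^{s/2}(p/N)^{1/2}$$
up to a logarithm. If the continuous learning with errors problem is hard, the best polynomial-time rate is $n^{-1/2}+(p/n)^{s/2}$ up to a factor $n^{o(1)}$, whatever $N$ is. For $s=2$, root-$n$ estimation therefore extends to $p\approx\min\{(nN)^{1/3},n\}$, but only to $p\approx n^{1/2}$ in polynomial time. In a Gaussian example with an oscillating variance function that depends on $n$, we also locate the dimensions at which the gain from the extra constraints is lost, first in polynomial time (under the same hardness assumption) and then for all estimators.

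AMS 2000 subject classifications: Primary 62C20; secondary 62J12, 68Q17.

Keywords and phrases: Dispersion parameter, Generalized linear models, High-dimensional data, Minimax rate, Computational lower bound.

## 1. INTRODUCTION

Quasi-likelihood (Wedderburn [20]) specifies a generalized linear model (GLM) by a link function, a variance function and a dispersion parameter $\sigma^2$. Chen and Cui [5] observed that the variance function carries information about the regression coefficients, and recovered it by adding constraints to empirical likelihood (EL). Chen and Mao [8] combined these constraints with the penalized EL of Tang and Leng [18]. For a twice differentiable variance function, they state an oracle property and a chi-square limit, covering both $\sigma^2$ and the coefficients, when $p^2/n\to0$. Referring to Chen et al. [6], they suggest that this growth rate may be the best possible for EL.

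A barrier at $p=n^{1/2}$ is familiar for plug-in estimators (Portnoy [16]), and it can often be passed. Lin et al. [15] showed that the jackknife works nearly up to $p=n^{2/3}$ when the estimating functions have three derivatives. In the Gaussian shift model, Koltchinskii and Zhilova [12] obtained the worst-case rate $n^{-1/2}+(p/n)^{s/2}$ for functionals of smoothness $s$; see Chang and Kuchibhotla [4] for recent debiasing results. Chen et al. [7] treated GLMs in proportional dimension under Gaussian-type designs. An improved growth rate for the EL ratio at the true parameter appears in [22].

These results do not determine the limit for $\sigma^2$. The dispersion equation has only two derivatives, so [15] does not apply. The functional involved is an average of ridge functions over an unknown design, so the lower bound of [12] does not apply either. We show that the rate in [12] can in fact be beaten here, but not in polynomial time if the continuous learning with errors (CLWE) problem of Bruna et al. [3] is hard.

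We make two contributions. First, we find the minimax and the polynomial-time rates for $\sigma^2$ under sub-Gaussian designs. With two bounded derivatives of the variance function, the statistical limit for root-$n$ estimation is $p\approx n^{2/3}$. For the identity link, $n^2$ covariate vectors without responses extend it to all $p=o(n)$. Under CLWE hardness, the polynomial-time limit is $p\approx n^{1/2}$, and no polynomial number of additional covariate vectors changes it. Second, we give an example in which the extra constraints go from full gain to no gain, with different thresholds for polynomial-time and unrestricted estimators. Beyond each threshold, least squares is optimal in the corresponding class, including the constant.

The closest hardness results are those of Song et al. [17], who reduced CLWE to learning a periodic neuron, and Compton and Schramm [9], who gave statistical query bounds for heteroscedastic regression. Unlike the responses in [17], ours reveal the coefficients to accuracy $(p/n)^{1/2}$, and the reduction must produce such responses without knowing the coefficients. For this we adapt the Gaussian noise splitting of Brakerski and Döttling [2]. Designs modulated along a hidden direction come from Diakonikolas et al. [10], and their generation by rejection sampling comes from [3].

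Section 2 gives the conditions and the main results. Section 3 constructs the estimators. All proofs are in the Appendix.

## 2. LIMITS ON THE DIMENSION

Let $(X_i,Y_i)$, $i\le N$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where
$$E(Y|X)=G(X^T\beta),\qquad \mathrm{Var}(Y|X)=\sigma^2v(X^T\beta),\qquad v=V\circ G,$$
and $G$ and $V$ are known. We observe $X_1,\dots,X_N$ and $Y_1,\dots,Y_n$. The usual setting is $N=n$. With $\epsilon=Y-G(X^T\beta)$, the estimating functions of [5, 8] are
$$Z^{(1)}=\frac{\epsilon^2}{\sigma^4v(X^T\beta)}-\frac1{\sigma^2},\qquad Z^{(2)}=\frac{\epsilon\,G'(X^T\beta)X}{v(X^T\beta)},\qquad Z^{(3)}=Z^{(1)}\psi(X^T\beta,X),$$
where $\psi$ is a vector of weights. Put
$$\delta=(p/n)^{1/2},\qquad \delta_N=(p/N)^{1/2}.$$

Fix $s\in[1,2]$ and $K<\infty$. The model may change with $n$, subject to the following conditions.

- **(A1)** $E\exp\{(\theta^TX)^2/K\}\le2$ for all unit vectors $\theta$, and $E(\epsilon^4|X)\le K$.
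- **(A2)** The eigenvalues of $H=E\{G'(X^T\beta)^2XX^T\}$ are at least $1/K$, and $Ev(X^T\beta)\ge1/K$.
- **(A3)** $G\in C^3$ and $v\in C^1$. The functions $G',G'',G''',v,v'$ are bounded by $K$, and $|v'(t)-v'(t')|\le K|t-t'|^{s-1}$.
- **(A4)** An initial estimator with $\|\tilde\beta-\beta\|=O_p(\delta)$ is available.

*Remark 2.1.* The case $s=2$ of (A3) is a uniform version of condition (C3) of [8], and (A4) is also assumed there. For the identity link and $p=o(n)$, ordinary least squares satisfies (A4) under (A1) and (A2).

The estimators $\hat\sigma_P^2$ and $\hat\sigma_D^2$ below are defined in Section 3. The first is computable from $\tilde\beta$ in polynomial time.

**Theorem 2.1.** *Assume (A1)–(A4) and $\log n\le p=o(n)$. Let $\delta_*=\delta_N$ if $G$ is the identity, and $\delta_*=\delta$ otherwise. Then*

(i) $\hat\sigma_P^2-\sigma^2=O_p(n^{-1/2}+\delta^s)$;

(ii) $\hat\sigma_D^2-\sigma^2=O_p\{n^{-1/2}+(\sqrt p/n)^{s/2}+\delta^s\delta_*\}$.

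For the lower bounds we assume that, for some fixed $\gamma>0$,
$$n^\gamma\le p\le n^{1-\gamma},\qquad n\le N\le n^{1/\gamma}.\tag{1}$$
Polynomial time refers to randomized circuits of polynomial size. Real numbers carry polynomially many bits and, as is customary for CLWE, we do not track rounding. The computational bounds use the following assumption.

- **(H)** Let $\theta$ be uniform on the unit sphere of $\mathbb R^k$, and let $x_i\sim N(0,I_k)$ and $e_i\sim N(0,1)$, all independent. Polynomially many pairs $(x_i,z_i)$ are given. In the *planted* case $z_i=k\theta^Tx_i+k^{-c}e_i \pmod{2\pi}$. In the *null* case the $z_i$ are uniform modulo $2\pi$ and independent of everything else. For every $c>0$, the rejection probabilities of any polynomial-time test in the two cases differ by $o(1)$ as $k\to\infty$.

This is the polynomial hardness of CLWE. It is supported by a quantum reduction from worst-case lattice problems [3] and a classical reduction from learning with errors (Gupte et al. [11]).

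We now define one fixed variance function. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(1/2,2)$ and equal to one on $[3/4,5/4]$. Put $t_l=2\pi4^{l^2}$ and
$$V_*(t)=1+\sum_{l\ge1}2^{-ls}\chi(t/t_l)\cos(2^lt).$$
The summands have disjoint supports, and the $j$th derivative of the $l$th summand is $O(2^{l(j-s)})$ for $j\le2$. Hence $V_*$ is smooth, takes values in $[1/2,3/2]$ and satisfies (A3).

Let $\Phi$ be the law of a vector whose first coordinate is $1$ and whose other $p-1$ coordinates are independent $N(0,1)$. Let $\mathcal P_n$ consist of the models
$$Y|X\sim N\{X^T\beta,\ \sigma^2V_*(X^T\beta)\},\qquad \beta\in\mathbb R^p,\quad 1/2\le\sigma^2\le2,$$
in which $X$ has a density between $1/2$ and $2$ with respect to $\Phi$. These models satisfy (A1)–(A4) for a fixed $K$. Let $\mathcal P_n^+$ be the subclass with $\min_j\beta_j\ge1/2$.

**Theorem 2.2.** *Assume (1).*

(i) (All estimators) *There is $c>0$ such that*
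$$\liminf_n\ \inf_{\hat\sigma^2}\ \sup_{\mathcal P_n}P\Big[|\hat\sigma^2-\sigma^2|\ge c\Big\{n^{-1/2}+\Big(\frac{\sqrt p}n\Big)^{s/2}+\frac{\delta^s\delta_N}{(\log n)^{s/2}}\Big\}\Big]\ge\frac14.$$
*Without the middle term, this also holds over $\mathcal P_n^+$.*

(ii) (Polynomial time) *Under (H), every polynomial-time estimator satisfies, for every $\eta>0$,*
$$\liminf_n\ \sup_{\mathcal P_n^+}P\big(|\hat\sigma^2-\sigma^2|\ge n^{-\eta}\delta^s\big)\ge\frac12.$$

*Remark 2.2.* Take $s=2$, so that the middle term is negligible. Uniform root-$n$ estimation over $\mathcal P_n^+$ is possible if $p^3=O(nN)$, and impossible if $p^3/(nN\log^2n)\to\infty$. In polynomial time it is possible if $p^2=O(n)$ and, under (H), impossible if $p\ge n^{1/2+\eta}$. The impossibility statements also cover uniformly valid 95% confidence intervals of length $O_p(n^{-1/2})$, since their midpoints are estimators. For $s<2$, the middle term rules out root-$n$ estimation over $\mathcal P_n$ when $p\gg n^{2-2/s}$, for every $N$ in (1).

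*Remark 2.3.* The class $\mathcal P_n^+$ satisfies conditions (C3) and (C5) of [8]. It satisfies (C2) when $\psi$ consists of the nonconstant covariates, and its standardized errors are normal and independent of $X$. Thus, under (H), no polynomial-time correction of penalized EL can raise the exponent $1/2$ for this class. The bounds concern the number $d$ of nonzero coefficients, which here equals $p$; they do not exclude a larger $p$ when $d$ is small. The least favorable models have a rapidly growing intercept, whose only role is to let one function $V_*$ serve all $n$.

We turn to the extra constraints $Z^{(3)}$. Fix $0<\lambda<\nu$ and consider
$$X\sim N(0,I_p),\qquad Y|X\sim N\{X^T\beta,V_n(X^T\beta)\},\qquad V_n(t)=1+\alpha\cos\omega t,\tag{2}$$
with $\alpha=n^{-\lambda}$, $\omega=n^\nu$ and $\beta\in\mathcal B=\{\beta:\min_j\beta_j\ge1/2\}$. Least squares has error $\{1+o_p(1)\}\delta$. With $\psi=(V_n'/V_n)X$, the likelihood score is $Z^{(2)}+Z^{(3)}/2$, and the information is asymptotic to $\alpha^2\omega^2I_p/4$. Efficiency theory thus predicts an error of the much smaller order $\delta/(\alpha\omega)$.

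Say that $\hat\beta$ has *full gain* if $\|\hat\beta-\beta\|=O_p\{\delta/(\alpha\omega)\}$ uniformly over $\mathcal B$. Say that it has *no gain* if $\sup_{\mathcal B}P(\|\hat\beta-\beta\|\ge c\delta)\to1$ for every $c<1$.

**Theorem 2.3.** *Assume (1) and (2), and fix $\eta>0$.*

(i) (Polynomial time) *If $p\le n^{1-\eta}/\omega^2$, some polynomial-time estimator has full gain. If $p\ge n^{1+\eta}/\omega^2$ and (H) holds, every polynomial-time estimator has no gain.*

(ii) (All estimators) *If $p\le n^{1-\eta}\alpha^2$, some estimator has full gain. If $p/(n\alpha^2)\to\infty$, every estimator has no gain.*

*Remark 2.4.* The frequency of the variance function sets the computational threshold, and its amplitude sets the statistical one. The design law and the error law in (2) are both known. However, $V_n$ depends on $n$ and its derivative is not uniformly bounded, so this example lies outside (A3).

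## 3. COMPUTATION

### 3.1 A corrected Pearson estimator

Split the complete observations into five blocks of size $m=\lfloor n/5\rfloor$, and write $P_1,\dots,P_5$ for the block averages. Add half of the $N-n$ other covariate vectors to block 2 and half to block 5. Write $\bar P_2,\bar P_5$ for the covariate averages over these enlarged blocks, whose sizes are of order $N$.

Compute $\tilde\beta$ from block 1, and put
$$\xi(x)=G'(x^T\tilde\beta)x,\qquad \hat H=\bar P_2(\xi\xi^T),\qquad \hat g=\bar P_2\{v'(X^T\tilde\beta)X\},$$
$$\hat A(b)=P_5\{Y-G(X^Tb)\}^2,\qquad \hat B(b)=\hat g^T\hat H^{-1}P_5[\xi(X)\{Y-G(X^Tb)\}].$$
Define
$$\hat\sigma_P^2=\frac{\hat A(\tilde\beta)}{P_5v(X^T\tilde\beta)+\hat B(\tilde\beta)}.$$
Any estimator is set to zero when it is undefined.

### 3.2 A deconvolution estimator

The difficult quantity is $Ev(X^T\beta)$. We estimate band-limited approximations of it without bias, in the manner of Lepski et al. [14], using the Poisson product device (see Beskos et al. [1]). At high frequencies the variance cannot be controlled under the empirical design. We therefore replace that design by a nearby sub-Gaussian law, chosen by minimum distance (cf. Yatracos [21]).

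Let $W=\hat H^{-1}\xi(X)\{Y-G(X^T\tilde\beta)\}$, $b_1=\tilde\beta+P_3W$ and $b_2=\tilde\beta+P_4W$. For a function $\Psi$, define the split-sample jackknife
$$J\Psi=2\Psi\{(b_1+b_2)/2\}-\{\Psi(b_1)+\Psi(b_2)\}/2.$$
Let $M$ be an independent Poisson variable with mean $\mu=m/2$, and let $W_1,W_2,\dots$ be the values of $W$ in block 3. When $M\le m$, put
$$U_f(x)=\sum_{I\subset\{1,\dots,M\}}f^{(|I|)}(x^T\tilde\beta)\prod_{i\in I}\frac{x^TW_i}{\mu}.$$

Fix an even real Schwartz function $\kappa$ with integral one and Fourier transform supported in $[-1,1]$. Put $v_\omega(t)=\int v(t-y/\omega)\kappa(y)\,dy$ and
$$\omega_1=1/\delta,\qquad \omega_2=(n/\sqrt p)^{1/2},\qquad f_1=v_{\omega_1},\qquad f_2=v_{\omega_2}-v_{\omega_1}.$$

Let $\mathcal Q$ be the set of laws on $\{x:\|x\|^2\le12Kp\}$ that satisfy the first inequality of (A1). Let $\hat Q$ be the empirical law of $X1\{\|X\|^2\le12Kp\}$ in the enlarged block 5. Define
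$$D(Q',Q'')=\sup_b\frac{|\int f_2(x^Tb)\,d(Q'-Q'')(x)|}{1+\|b-\tilde\beta\|^2/\delta^2}.$$
Choose $\tilde Q\in\mathcal Q$ minimizing $D(\cdot,\hat Q)$ to within $1/n$. This function is weakly continuous, so the choice can be made measurably from a countable dense subset. Finally, set
$$\hat F=\int U_{f_1}\,d\hat Q+\int U_{f_2}\,d\tilde Q,\qquad \hat\sigma_D^2=\frac{J\hat A}{\hat F+J\hat B}.$$

### 3.3 Use of the extra constraints

In model (2), split the sample into a fixed number of equal blocks. Compute the least-squares estimator $\tilde\beta$ from the first block, and let $P_m$ denote the average over a new block at each use. Iterate
$$b^+=b-\frac2{\alpha\omega}P_m\big[\{(Y-X^Tb)^2-V_n(X^Tb)\}\sin(\omega X^Tb)X\big].\tag{3}$$
The polynomial-time estimator starts at $\tilde\beta$. The unrestricted estimator starts at a maximizer of
$$P_m\{(Y-X^T\tilde\beta)^2\cos(\omega X^Tb)\}\tag{4}$$
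over an $(n\omega)^{-1}$-net of the ball $\|b-\tilde\beta\|\le1/8$ having at most $(n\omega)^p$ points.

## APPENDIX A. PROOFS OF THEOREMS

Matrix norms are operator norms, and $c,C$ are positive constants that do not depend on $n$. We use the following fact [19, Remark 5.40]. For $m\ge p$ independent copies of a vector with bounded sub-Gaussian norm, the sample second-moment matrix differs from its mean by $O_p\{(p/m)^{1/2}\}$.

**Lemma 1.** *Let $W_1,W_2,\dots$ be an infinite i.i.d. sequence with $S=EWW^T$ finite, and put $\beta'=\tilde\beta+EW$. If $\|f^{(j)}\|_\infty\le C\omega^j$ for all $j\ge0$, then $EU_f(x)=f(x^T\beta')$ and*
$$\mathrm{Cov}\{U_f(x),U_f(y)\}=\sum_{j\ge1}\frac{f^{(j)}(x^T\beta')f^{(j)}(y^T\beta')}{j!}\Big(\frac{x^TSy}{\mu}\Big)^j.$$

*Proof.* The expected number of subsets of size $k$ is $\mu^k/k!$, so $EU_f(x)$ is the Taylor series of $f(x^T\beta')$ about $x^T\tilde\beta$.

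The expected number of pairs $(I,I')$ with $|I\cap I'|=j$, $|I\setminus I'|=k$ and $|I'\setminus I|=l$ is $\mu^{j+k+l}/(j!k!l!)$. Each such pair contributes
$$\mu^{-2j-k-l}f^{(j+k)}(x^T\tilde\beta)f^{(j+l)}(y^T\tilde\beta)(x^TSy)^j(x^TEW)^k(y^TEW)^l$$
to $EU_f(x)U_f(y)$. Sum over $k$ and $l$, and subtract the term $j=0$. The derivative bound gives absolute convergence, uniformly for bounded $x,y$. □

*Proof of Theorem 2.1.* Let $P$ denote expectation over a new observation, and put $\tilde H=P(\xi\xi^T)$ and $\tilde g=P\{v'(X^T\tilde\beta)X\}$. For large $C_0$, the event
$$\|\tilde\beta-\beta\|\le C_0\delta,\qquad \|\hat H-\tilde H\|+\|\hat g-\tilde g\|\le C_0\delta_N$$
has probability arbitrarily close to one. We condition on block 1 and the enlarged block 2, and work on this event. Since $\|\tilde H-H\|\le C\delta$, the norms of $\hat H^{-1}$, $\hat g$ and $S=P(WW^T)$ are bounded for large $n$.

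Let $A,B$ be $\hat A,\hat B$ with $P_5$ replaced by $P$, and let $F(b)=Pv(X^Tb)$. For $\|b-\beta\|=O(\delta)$, conditions (A1) and (A3) give
$$P[\xi(X)\{Y-G(X^Tb)\}]=\tilde H(\beta-b)+O(\delta_*\|b-\beta\|),\tag{5}$$
where the remainder vanishes for the identity link. They also give
$$F(b)=F(\beta)+\tilde g^T(b-\beta)+O(\delta^{s-1}\|b-\beta\|).$$
As $\delta_N\le\delta_*\le\delta^{s-1}$, it follows that
$$F(b)+B(b)=F(\beta)+O(\delta^{s-1}\|b-\beta\|),\qquad A(b)=\sigma^2F(\beta)+O(\|b-\beta\|^2).\tag{6}$$
At a point $b$ independent of block 5 with $\|b-\beta\|\le1$, replacing $P$ by $P_5$ changes $A$, $B$ and $F$ by $O_p(n^{-1/2})$. Also $F(\beta)\ge1/K$ and $\sigma^2\le K^{3/2}$. Taking $b=\tilde\beta$ proves (i).

For (ii), put $\beta'=\tilde\beta+PW$. By (5), $\|\beta'-\beta\|=O(\delta\delta_*)$. By (6), it suffices to estimate $A(\beta')$, $B(\beta')$ and $F(\beta')$ at the stated rate.

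The vectors $\Delta_k=b_k-\beta'$ are independent and centered, with covariances of norm $O(1/n)$. For $\Psi=A$ or $B$, the directional derivatives of orders one to three are bounded on $\|b-\beta\|\le1$. Those of order three vanish for the identity link. Taylor expansion gives
$$J\Psi=\Psi(\beta')+\tfrac12\nabla\Psi(\beta')^T(\Delta_1+\Delta_2)+\tfrac12\Delta_1^T\nabla^2\Psi(\beta')\Delta_2+O_p(\delta^2\delta_*).$$
The two middle terms have second moments $O(1/n)$ and $O(p/n^2)$. Hence $J\hat A-A(\beta')$ and $J\hat B-B(\beta')$ are $O_p(n^{-1/2}+\delta^2\delta_*)$.

It remains to treat $\hat F$. Since $P(M>m)\to0$, we may extend the $W_i$ to an infinite sequence. Condition (A3), the evenness of $\kappa$ and Bernstein's inequality for band-limited functions give
$$\|v-v_\omega\|_\infty\le C\omega^{-s},\qquad \|v'-v_\omega'\|_\infty\le C\omega^{1-s},\qquad \|v_\omega^{(j)}\|_\infty\le C\omega^{j-s}\quad(j\ge2),\tag{7}$$
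with $C$ independent of $j$.

Let $(f,\omega,Q')$ be $(f_1,\omega_1,\hat Q)$ or $(f_2,\omega_2,\tilde Q)$. In both cases $Q'$ is independent of block 3 and $M$, and $\Gamma=\int xx^TdQ'$ has norm $O_p(1)$. With $z=x^TSy/\mu$, Lemma 1 and (7) yield
$$\mathrm{Var}\Big(\int U_f\,dQ'\ \Big|\ Q'\Big)\le\frac{C\|\Gamma\|}n+C\omega^{4-2s}\iint z^2e^{\omega^2|z|}\,dQ'(x)\,dQ'(y).$$
In the first case, $\omega_1^2|z|\le C$, and the double integral of $z^2$ is $\mu^{-2}\mathrm{tr}(S\Gamma S\Gamma)=O_p(p/n^2)=O_p(\omega_2^{-4})$. In the second case, $\|\omega_2^2Sy/\mu\|\le C$, so the sub-Gaussian bound on $\tilde Q$ makes the double integral $O(\omega_2^{-4})$. Since $\omega_1\le\omega_2$,
$$\hat F=\int f_1(x^T\beta')\,d\hat Q+\int f_2(x^T\beta')\,d\tilde Q+O_p(n^{-1/2}+\omega_2^{-s}).\tag{8}$$

Let $Q\in\mathcal Q$ be the law of $X1\{\|X\|^2\le12Kp\}$. Replacing $\hat Q$ by $Q$ in (8) costs $O_p(N^{-1/2})$. By (7), $\|f_2\|_\infty\le C\delta^s$ and $\|f_2'\|_\infty\le C\delta^{s-1}$. Symmetrization and the contraction inequality [13, Theorem 4.12], applied to $f_2(x^Tb)-f_2(x^T\tilde\beta)$, give
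$$E\sup_{\|b-\tilde\beta\|\le2^j\delta}\Big|\int f_2(x^Tb)\,d(\hat Q-Q)\Big|\le C\delta^sN^{-1/2}+C\delta^{s-1}2^j\delta\,\delta_N.$$
Summing over $j\ge0$ with weights $4^{1-j}$ shows that $ED(Q,\hat Q)\le C\delta^s\delta_N$. Now $D(\tilde Q,Q)\le2D(Q,\hat Q)+1/n$ and $\|\beta'-\tilde\beta\|=O(\delta)$. Replacing $\tilde Q$ by $Q$ in (8) therefore costs $O_p(\delta^s\delta_N+1/n)$.

Finally, a $1/2$-net of the sphere gives $P(\|X\|^2>12Kp)\le2\cdot5^pe^{-3p}\le2/n$. Hence $\int v_{\omega_2}(x^T\beta')\,dQ=F(\beta')+O(\omega_2^{-s}+1/n)$, which proves (ii). □

We next construct the experiments used for the lower bounds. Assume (1), and fix $\tau\in(0,1/4]$ and an integer $L$; constants may depend on both. Let $\omega$ lie between two positive powers of $n$, let $\alpha\to0$, and let $0\le a\le a_0$ for a small constant $a_0$. In Lemmas 2–5, $\Phi$ may also stand for $N(0,I_p)$.

Let $\Theta$ be uniform modulo $2\pi$, and let $\mathsf T_k$ be the Chebyshev polynomials. For $j=0,1$ define
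$$\sigma_j^2=1+ja\alpha,\qquad w_j(\vartheta)=\sigma_j^2(1+\alpha\cos\vartheta),$$
$$q_0=1,\qquad q_1(\vartheta)=1+2\sum_{k=1}^L E\Big\{\mathsf T_k\Big(\frac{\cos\Theta-a}{1+a\alpha}\Big)\Big\}\cos k\vartheta.$$
Since $E\mathsf T_k(\cos\Theta)=0$ for $k\ge1$, we have $\|q_1-1\|_\infty+\|q_1'\|_\infty\le Ca$. Choose $a_0$ so that this is at most $\tau/4$. With $\varphi_w$ the $N(0,w)$ density, put
$$g_j(r,\vartheta)=q_j(\vartheta)\varphi_{w_j(\vartheta)-1+\tau}(r),\qquad \bar g_j(r)=Eg_j(r,\Theta).$$

Let $\Pi$ be the projection on the last $p'=p-2$ coordinates, and let $\rho^2=(1-\tau)(1-2\tau)/n$. Take $\beta^*=(\beta_1^*,1,\dots,1)^T$ with $\beta_1^*\ge1$. Draw independently
$$u\sim N\{0,\rho^2(1-\tau)\Pi/\tau\},\qquad \zeta\sim N(0,\rho^2\Pi),$$
and set $\beta=\beta^*+u+\zeta$. Then $\min_j\beta_j\ge1/2$ with probability tending to one.

The auxiliary data are $\mathcal D=(u,X_1,\dots,X_N,R_1,\dots,R_n)$. We use two laws for $(\mathcal D,\zeta)$.

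- Under $\mathbb A_j$, given $(u,\zeta)$, the pairs $(X_i,R_i)$ are i.i.d. with law proportional to $g_j(r,\omega x^T\beta)\,d\Phi(x)\,dr$.
- Under $\mathbb B_j$, the variables $u$, $\zeta$, $X_i\sim\Phi$ and $R_i\sim\bar g_j$ are all independent.

Under $\Phi$, given all coordinates of $X$ except the second, the phase $\omega X^T\beta$ is normal with variance $\omega^2$. By its Fourier series, its density modulo $2\pi$ relative to the uniform law lies within $1\pm\iota$, where $\iota=3e^{-\omega^2/2}$ and $N\iota\to0$. The normalizing constant in $\mathbb A_j$ thus lies within $1\pm\iota$, and the design density lies within $1\pm\tau/2$.

**Lemma 2.** *The total variation distance between $\mathbb B_0$ and $\mathbb B_1$ is at most $Cn\alpha^{L+1}$.*

*Proof.* By construction,
$$E\{q_1(\Theta)h(\cos\Theta)\}=Eh\{(\cos\Theta-a)/(1+a\alpha)\}$$
for $h=\mathsf T_0,\dots,\mathsf T_L$, and hence for all polynomials of degree at most $L$. Since $w_1(\vartheta)-1=\alpha\{a+(1+a\alpha)\cos\vartheta\}$, we obtain $E\{q_1(w_1-1)^k\}=E(w_0-1)^k$ for $k\le L$. Expand $t\mapsto\varphi_{\tau+t}$ in $L^1$ to order $L$, using $|w_j-1|\le3\alpha$. This gives $\|\bar g_1-\bar g_0\|_1\le C\alpha^{L+1}$. □

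**Lemma 3.** *There is a polynomial-time randomized map from $\mathcal D$ to responses $Y_1,\dots,Y_n$, the same for $j=0,1$, with the following property. Under $\mathbb A_j$, up to $o(1)$ in total variation, the $Y_i$ are independent $N\{X_i^T\beta,w_j(\omega X_i^T\beta)\}$ given $\beta$ and all the covariates.*

*Proof.* Let $\mathbf X$ have rows $X_1^T,\dots,X_n^T$, and put
$$\Omega=(1-\tau)I_n-(1-2\tau)\mathbf X\Pi\mathbf X^T/n.$$
Since $\|\mathbf X\|^2/n\le1+\tau/2+o_p(1)$, this matrix is positive semidefinite with probability tending to one. On that event, draw $\mathbf g\sim N(0,I_n)$ and output
$$Y=\mathbf X\{\beta^*+u/(1-\tau)\}+\Omega^{1/2}\mathbf g+R.$$
Otherwise output zero.

The Gaussian vector $e=\tau u/(1-\tau)-\zeta$ has covariance $(1-2\tau)\Pi/n$ and is uncorrelated with $\beta$. The law of the $(X_i,R_i)$ depends on $(u,\zeta)$ only through $\beta$. Hence $e$ is independent of $\beta$, the covariates and $R$ jointly. Now
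$$Y=\mathbf X\beta+(\mathbf Xe+\Omega^{1/2}\mathbf g)+R,$$
and given those variables the term in parentheses is $N\{0,(1-\tau)I_n\}$. Adding $R$ gives the stated variances. □

**Lemma 4.** *There is $c_0>0$ with the following property. If $Na^2+n\alpha^2\le c_0p$ and $\omega^2\rho^2p'\ge2\log n$, then the laws of $\mathcal D$ under $\mathbb A_j$ and $\mathbb B_j$ differ by $o(1)$ in total variation.*

*Proof.* Fix $u$, and let $\zeta,\zeta'$ be independent copies. Put $\pi_*=\exp(-\omega^2\|\zeta-\zeta'\|^2/2)$. The phase difference $\Delta=\omega X^T(\zeta'-\zeta)$ does not involve the second coordinate of $X$. Therefore the $\mathbb B_j$-expectation of the product of the two likelihood ratios for one pair $(X,R)$ is at most
$$\frac{1+\iota}{(1-\iota)^2}\int\frac{E\{g_j(r,\Theta)g_j(r,\Theta+\Delta)\}}{\bar g_j(r)}\,dr\le(1+4\iota)\Big\{1+\pi_*\int\frac{\mathrm{Var}\,g_j(r,\Theta)}{\bar g_j(r)}\,dr\Big\}.$$
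Here we used Parseval's identity and $Ee^{ik\Delta}=\pi_*^{k^2}$. For large $n$,
$$|g_j(r,\vartheta)-\varphi_\tau(r)|\le C(a+\alpha)(1+r^2)e^{-r^2/(2.2\tau)},\qquad \bar g_j(r)\ge ce^{-r^2/(1.8\tau)}.$$
The last integral is thus at most $C(a^2+\alpha^2)$. For a covariate vector without a response, the same calculation with $q_j$ gives the bound $(1+4\iota)(1+Ca^2\pi_*)$.

The second moment of the likelihood ratio, after averaging over $\zeta$, is consequently at most
$$(1+4\iota)^NE\exp\{C(Na^2+n\alpha^2)\pi_*\}\le\{1+o(1)\}E\exp(p\pi_*/32)$$
when $c_0$ is small. If $\|\zeta-\zeta'\|^2\ge\rho^2p'$, then $\pi_*\le1/n$. The complementary event has probability at most $e^{-p'/16}$ by the chi-square lower tail bound. The second moment therefore tends to one, uniformly in $u$. □

**Lemma 5.** *Suppose $\omega\delta\ge n^\eta$ for some $\eta>0$, and let $k=\lfloor n^{\min(\eta,\gamma)/2}\rfloor$. For a suitable $c$, there is a polynomial-time randomized map from $4N$ pairs in (H) to $(\mathcal D,\zeta_0)$ with the following property. Up to $o(1)$ in total variation, one can define $\zeta$ with $\|\zeta-\zeta_0\|=k/\omega=o(\delta)$ such that $(\mathcal D,\zeta)$ has law $\mathbb A_j$ in the planted case and $\mathbb B_j$ in the null case.*

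*Proof.* Choose $c$ with $Nk^{-c}\to0$. Draw $u$, a radius $\varrho$ distributed as $\|\zeta\|$, and a Haar orthogonal $p'\times p'$ matrix $O$. With probability tending to one, $\omega\varrho\ge k$; put $t=(\omega^2\varrho^2-k^2)^{1/2}$. Identifying $\mathbb R^{p'}$ with the range of $\Pi$, define
$$\zeta=\omega^{-1}O(k\theta^T,t,0,\dots,0)^T,\qquad \zeta_0=\omega^{-1}O(0_k^T,t,0,\dots,0)^T.$$
The vector $\zeta$ has norm $\varrho$ and an independent uniform direction, so it has the required Gaussian law. The map knows $\zeta_0$.

Extend $x_i$ to $x_i^+\in\mathbb R^{p'}$ by independent standard normals. Let $X_i$ have last coordinates $Ox_i^+$, with the first two drawn as under $\Phi$. The $X_i$ are i.i.d. with law $\Phi$ and independent of $(u,\zeta)$. Put
$$\vartheta_i=z_i+t\,x^+_{i,k+1}+\omega X_i^T(\beta^*+u)\pmod{2\pi}.$$
Accept index $i$ with probability $q_j(\vartheta_i)/2$, and draw $R_i\sim N\{0,w_j(\vartheta_i)-1+\tau\}$. With probability tending to one at least $N$ indices are accepted. Form $\mathcal D$ from the first $N$.

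In the null case the $\vartheta_i$ are independent uniform variables, independent of $u$, $\zeta$ and the covariates. This gives $\mathbb B_j$. In the planted case $\vartheta_i=\omega X_i^T\beta+k^{-c}e_i$, and without the last term we would obtain $\mathbb A_j$. The map $\vartheta\mapsto g_j(\cdot,\vartheta)$ is Lipschitz in $L^1$ with a bounded constant, so that term changes the law by $O(Nk^{-c})$. □

*Proof of Theorem 2.2.* Take $\tau=1/4$ and $L\ge2/\gamma$. We shall choose $\omega=2^l\ge1/\delta$, and set $\alpha=\omega^{-s}$ and $\beta_1^*=t_l$. Then $\alpha\le n^{-\gamma/2}$, so the bound in Lemma 2 tends to zero.

The number $t_l$ exceeds every fixed power of $n$, although its integer part has only $O(\log^2n)$ bits. Since $E\sum_{i\le n}(X_i^T\beta-t_l)^2\le Cnp$, with probability tending to one
$$V_*(X_i^T\beta)=1+\alpha\cos(\omega X_i^T\beta)\quad\text{for all }i\le n.\tag{9}$$
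Lemma 3 therefore turns $\mathbb A_j$, up to $o(1)$, into a mixture of models in $\mathcal P_n^+$ with dispersion $\sigma_j^2$.

Suppose that the test $1\{\hat\sigma^2>1+a\alpha/2\}$ has asymptotically equal rejection probabilities under the two mixtures. Its two error probabilities then sum to $1-o(1)$, and so
$$\liminf_n\ \sup_{\mathcal P_n^+}P(|\hat\sigma^2-\sigma^2|\ge a\alpha/2)\ge1/2.\tag{10}$$

For (ii), take $a=a_0$ and $n^{\eta/3}\le\omega\delta<2n^{\eta/3}$. By Lemma 5 and (H), a polynomial-time test based on $\mathcal D$ cannot distinguish $\mathbb A_j$ from $\mathbb B_j$. By Lemma 2, it cannot distinguish $\mathbb B_0$ from $\mathbb B_1$. Thus (10) holds, and $a\alpha/2\ge n^{-\eta}\delta^s$ for large $n$.

For (i), it suffices to bound each of the three terms separately. For the last term, take $a=c_1\delta_N$ with $c_1$ small, and $3\sqrt{\log n}\le\omega\delta<6\sqrt{\log n}$. Then $Na^2=c_1^2p$ and $n\alpha^2\le p/\log n$, so Lemma 4 applies. Together with Lemma 2, it gives (10) for every estimator, with $a\alpha\asymp\delta^s\delta_N(\log n)^{-s/2}$.

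For the first term, fix $\beta=(1,\dots,1)^T$ and the design $\Phi$, and compare $\sigma^2=1$ with $\sigma^2=1+c_1n^{-1/2}$. Their Kullback–Leibler divergence is $O(c_1^2)$, so the two-point bound applies.

For the middle term, take the design $\Phi$, so that covariates without responses carry no information. Choose $r=2^{-l}$ with $c_1/2<rn^{1/2}p^{-1/4}\le c_1$, and put $\omega=1/r$ and $\alpha=r^s$. Compare
$$\beta=(t_l,0)^T,\ \ \sigma^2=\frac1{1+\alpha}\qquad\text{with}\qquad\beta=(t_l,r\theta^T)^T,\ \ \sigma^2=\frac1{1+\alpha e^{-1/2}},$$
where $\theta$ is uniform on the unit sphere of $\mathbb R^{p-1}$. As in (9), we may replace $V_*$ by $1+\alpha\cos\omega t$.

Let $y=Y-t_l$ and $Z=(0,\theta^T)X$. Under the first model, $y$ and $Z$ are independent standard normals. Under the second, $y|X\sim N\{rZ,1+h(Z)\}$, where $Eh(Z)=0$ and $|h|\le2r$. Taylor expansion in the mean and variance gives the likelihood ratio
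$$\ell(y,Z)=1+rZy+h(Z)(y^2-1)/2+O(r^2)$$
in $L^2$ of the first model. Thus $\bar\ell(y)=E_Z\ell(y,Z)$ satisfies $E\bar\ell^2\le1+Cr^4$, and $E(\ell-\bar\ell)^2\le Cr^2$. For two directions $\theta,\theta'$, the Hermite expansion in $Z$ yields
$$E\{\ell(y,Z)\ell(y,Z')\}\le1+Cr^4+Cr^2|\theta^T\theta'|.$$
The second moment of the mixture likelihood ratio is therefore at most
$$e^{Cp/n}\,E\exp(Cc_1^2\sqrt p\,|\theta^T\theta'|).$$
Since $\sqrt p\,\theta^T\theta'$ is uniformly sub-Gaussian, this is below $1.1$ for small $c_1$ and large $n$. The total variation distance is then below $1/4$, while the dispersions differ by order $\alpha\asymp(\sqrt p/n)^{s/2}$. □

*Proof of Theorem 2.3.* We first prove the upper bounds. Let $h=\beta-b$ with $\|h\|\le1/4$. Then
$$E\{(Y-X^Tb)^2|X\}=1+(X^Th)^2+\alpha\cos(\omega X^T\beta).$$
The vectors $b$, $2b$ and $b+\beta$ have norm at least $1/4$. Gaussian expectations at $\omega$ times these frequencies are therefore $O(e^{-c\omega^2})$. Also $E\{X\sin(\omega X^Th)\}=\omega he^{-\omega^2\|h\|^2/2}$. Hence (3) satisfies
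$$Eb^+=b+he^{-\omega^2\|h\|^2/2}+O(e^{-c\omega^2}),\qquad E\|b^+-Eb^+\|^2\le\frac{C\delta^2}{\alpha^2\omega^2}.$$
With $x=\omega\|b-\beta\|$, this gives $x^+\le x^3/2+O_p(\delta/\alpha)$. Under either upper bound on $p$, we have $n^{-1/2}\le\delta/\alpha\le n^{-\eta/2}$. A fixed number of iterations thus achieves full gain whenever the starting point has $x=O_p(n^{-c})$.

In (i), least squares has $x=O_p(\omega\delta)=O_p(n^{-\eta/2})$. In (ii), given $\tilde\beta$ with $\|\tilde\beta-\beta\|\le1/8$, the mean of (4) is $(\alpha/2)e^{-x^2/2}+O(e^{-c\omega^2})$. Its summands are uniformly sub-exponential. Bernstein's inequality and a union bound make the largest deviation over the net $O_p(\delta\sqrt{\log n})$. The maximizer therefore satisfies
$$1-e^{-x^2/2}\le n^{-2}+O_p(\delta\sqrt{\log n}/\alpha),$$
so $x=O_p(n^{-\eta/5})$.

For the lower bounds, use $\mathbb A_0$ with $\Phi=N(0,I_p)$, $\beta_1^*=1$ and $\tau$ arbitrarily small. Lemma 3 produces model (2). Apply an estimator $\hat\beta$ to its output, and put $\hat\zeta=\hat\beta-\beta^*-u$, so that $\hat\zeta-\zeta=\hat\beta-\beta$. Under any law in which $\mathcal D$ is independent of $\zeta$, Anderson's inequality and the chi-square tail bound give
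$$P\{\|\hat\zeta-\zeta\|\le(1-2\tau)\delta\}\le P\{\|\zeta\|\le(1-2\tau)\delta\}\le e^{-cp}.\tag{11}$$

In (i), $\omega\delta\ge n^{\eta/2}$, so Lemma 5 applies. The event $\|\hat\zeta-\zeta_0\|\le(1-2.5\tau)\delta$ can be checked in polynomial time. By (11), its probability tends to zero in the null case. By (H), the same is true in the planted case. Hence $P\{\|\hat\beta-\beta\|\le(1-3\tau)\delta\}\to0$ under the prior.

In (ii), compare $\mathbb A_0$ with the law $\mathbb C$ in which the $R_i$ are replaced by independent $N(0,\tau)$ variables. The Kullback–Leibler divergence is at most $Cn\alpha^2$. For the event $\mathcal E$ on the left of (11), the data processing inequality gives
$$\mathbb A_0(\mathcal E)\le\frac{Cn\alpha^2+\log2}{\log\{1/\mathbb C(\mathcal E)\}}\le\frac{Cn\alpha^2+\log2}{cp}\to0.$$
The prior probability of $\mathcal B$ tends to one and $\tau$ is arbitrary, so both lower bounds follow. □
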